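# Uniform thresholds for proximal regularizations of mixed integer programs with convex polynomial objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal interpretation of the feasibility pump, due to Boland, Eberhard, Engineer, and Tsoukalas, rests on a theorem stating that the local minima of a regularized mixed integer program are optimal once the penalty weight is small. The weight in their proof depends on the point being tested, and on unbounded feasible sets a uniform threshold can fail to exist. We prove that one exists for every feasible program of finite value with a rational constraint matrix and a rational convex polynomial objective. The penalty may be any coercive integer compatible function, convex or not. For a pure integer program with right-hand side $b$ and a norm penalty, the threshold is at least $c(1+\|b\|)^{-\theta}$, with $c>0$ independent of $b$. Here $\theta=0$ if the degree $D$ is at most two. Otherwise $\theta=D/k-2/D$, where $k$ is the least degree above two that the objective has on a line through the origin. This exponent is optimal whenever $k$ divides $D$. We also determine which radial penalties give a positive threshold for all convex objectives with bounded level sets.

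**Key words.** feasibility pump, proximal points, mixed integer programming, convex polynomials, test sets, proximity

**AMS subject classifications.** 90C10, 90C11, 90C25

## 1. Introduction

The feasibility pump [9] searches for a solution of a mixed integer program (MIP) by alternating between rounding and projection. Its objective version [1] balances the cost of a point against its distance from the last rounding. Boland, Eberhard, Engineer, and Tsoukalas [3] related this scheme to the primal-proximal heuristic of Daniilidis and Lemaréchal [7]. The link is a regularization of the MIP, and its usefulness depends on which local minima it has.

Let $A$ be an integer matrix and $b$ a real vector. Put $P=\{x\in\mathbf R^n\mid Ax\ge b\}$, and let $F$ be the set of points of $P$ whose coordinates in an index set $\mathcal I$ are integers. For a continuous function $g$, consider

$$v=\inf\{g(x)\mid x\in F\}.\tag{1.1}$$

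We assume throughout that $F\neq\emptyset$ and $v>-\infty$. The program is *pure* if all variables are integer. For a penalty $\rho$ and a weight $r>0$, the regularization is

$$\varphi_r(y)=\inf\{g(x)+r\rho(x-y)\mid x\in F\}.\tag{1.2}$$

Theorem 3.8 of [3] extends a result of [7] on the quadratic penalty. Its principal assertion is that, for coercive $\rho$ and small $r$, the local minima of $\varphi_r$ are exactly the optimal solutions, provided that the program is pure or that both $g$ and $\rho$ are convex. It does not say how small $r$ must be. Moreover, the bound on $r$ in the proof depends on the local minimum under examination. When $F$ is unbounded, there may be no single weight that works (Example 2.3).

Later work has developed the algorithmic side of the subject, including penalty alternating direction methods [10], progressive hedging [5], and mixed integer games [8]. Local minima of quadratic Moreau envelopes are studied in [14]. We know of no earlier estimate of a uniform threshold for (1.2) on unbounded sets.

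Our main result, Theorem 4.5, supplies such an estimate when $g$ is a convex polynomial with integer coefficients. Rational data reduce to this case by scaling. Let $D$ be the degree of $g$. If $D>2$, let $k$ be the least degree greater than two among the restrictions of $g$ to lines through the origin. Define

$$\theta=0\quad(D\le2),\qquad\qquad \theta=\frac Dk-\frac2D\quad(D>2).\tag{1.3}$$

We show that the threshold is positive for every coercive integer compatible penalty, in both the pure and the mixed case. In the pure case it is at least the reciprocal of the maximum of $\rho$ on a ball of radius $C(1+\|b\|)^\theta$, where $C$ depends only on $A$ and $g$. In the mixed case a further factor appears, given by the gap between the two best locally optimal values, and some dependence on this gap is unavoidable.

Theorem 5.2 shows that $\theta$ cannot be lowered when $k$ divides $D$. In particular, $D/4-2/D$ is the exact worst-case exponent for pure programs in every degree $D$ divisible by four.

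The proof bounds the length of an improving step. Bounds independent of $b$ are known for linear objectives [11] and for sums of univariate convex functions of integer linear forms [12, 18]. The latter class contains the rational convex quadratics, so our step bound is not new for pure programs with $D\le2$. Polynomials in certain cones associated with $A$ are treated in [16]. Proximity theorems have likewise concentrated on linear and separable objectives [6, 13]; see the discussion in [15]. Our bound holds for every rational convex polynomial, and it gives a proximity theorem with the same exponent.

Several tools come from earlier work. We use the sign-compatible decompositions of [6, 11] and a rounding of midpoints in the spirit of [17]. The elementary estimate for univariate convex polynomials is of the kind used in [4], and our flag of subspaces is an analogue at infinity of the one in [19]. Splitting off the linear directions of a convex polynomial and treating them by Farkas' lemma follows [20].

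Section 2 describes the local minima of $\varphi_r$ and defines the threshold. Section 3 develops curvature estimates for convex polynomials, and section 4 proves the main theorem. Section 5 shows that the exponent is optimal when $k$ divides $D$. Section 6 treats nonpolynomial objectives, and section 7 lists some remaining questions.

## 2. Regularizations and their local minima

Throughout, $\|\cdot\|$ is the $l_1$ norm.

**Assumption.** The penalty $\rho$ is an *integer compatible regularization function* (ICRF). That is, it is continuous, $\rho(0)=0$, and $0<\rho(tx)<\rho(x)$ whenever $x\ne0$ and $0<t<1$. In addition, either $\rho$ is coercive or $g$ has bounded level sets on $F$.

Put
$$\underline\rho(t)=\min_{\|x\|\ge t}\rho(x),\qquad \overline\rho(t)=\max_{\|x\|\le t}\rho(x).$$
The third condition in the definition of an ICRF in [3] holds automatically, with the function $\underline\rho$. The case $\bar K=+\infty$ of that paper is coercivity.

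Let $\mathcal L$ be the set of local minimizers of $g$ on $F$. The next lemma is close to Lemma 3.5 and Proposition 3.7 of [3], but it requires membership in $\mathcal L$. This requirement matters when there are continuous variables.

**Lemma 2.1.** *For $r>0$, a point $y$ is a local minimum of $\varphi_r$ if and only if $y\in\mathcal L$ and*
$$g(y)<g(x)+r\rho(x-y)\qquad\text{for all }x\in F\setminus\{y\}.\tag{2.1}$$

*Proof.* By the Assumption, the infimum in (1.2) is attained. Let $y$ be a local minimum, and let $x$ attain $\varphi_r(y)$. If $x\ne y$, moving $y$ slightly toward $x$ decreases $\rho(x-y)$ and hence $\varphi_r$. So $y$ is the only minimizer, which gives $y\in F$ and (2.1). For $x\in F$ near $y$ we have $g(x)\ge\varphi_r(x)\ge\varphi_r(y)=g(y)$, so $y\in\mathcal L$.

Conversely, let $y\in\mathcal L$ satisfy (2.1). Let $y_j\to y$, and let $x_j$ attain $\varphi_r(y_j)$. Then
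$$g(x_j)+r\rho(x_j-y_j)\le g(y)+r\rho(y-y_j).$$
Thus $(x_j)$ is bounded, and by (2.1) its only limit point is $y$. For large $j$ we get $\varphi_r(y_j)\ge g(x_j)\ge g(y)=\varphi_r(y)$. ∎

For a nonoptimal $y\in\mathcal L$, put
$$\sigma(y)=\sup_{x\in F,\ g(x)<g(y)}\frac{g(y)-g(x)}{\rho(x-y)}.$$
Define the *threshold* and the *gap* by
$$r^*=\inf\sigma(y),\qquad \gamma=\inf\,(g(y)-v).$$
Both infima run over the nonoptimal points of $\mathcal L$, with $\inf\emptyset=+\infty$. By Lemma 2.1, for $0<r<r^*$ the local minima of $\varphi_r$ are exactly the optimal solutions. For $r>r^*$ there is a nonoptimal local minimum.

A *fiber* is the set of points of $F$ with a prescribed integer part. If the program is pure or $g$ is convex, then $\mathcal L$ consists of the points that minimize $g$ on their own fiber. Every better point is then at distance at least one, so
$$r^*\le\gamma/\underline\rho(1).\tag{2.2}$$

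Bounded feasible sets present no difficulty.

**Proposition 2.2.** *Suppose that $F$ is bounded. If the program is pure, or $g$ is convex, or $g$ is a polynomial, then $r^*>0$ for every ICRF.*

*Proof.* Comparison with an optimal solution gives $\sigma(y)\ge\gamma/\overline\rho(\operatorname{diam}F)$. It suffices to show that $g(\mathcal L)$ is finite. There are finitely many fibers, which settles the first two cases. In the third, each point of $\mathcal L$ is critical for the restriction of $g$ to the affine hull of a face of a fiber. A polynomial has only finitely many critical values. ∎

**Example 2.3.** Let $\rho$ be coercive.

1. Take $g=x_1+(1-x_1)x_2$ on $\{0,1\}\times\mathbf Z_+$. The only point better than $(1,t)$ is the origin. Hence $\sigma((1,t))=1/\rho(-1,-t)\to0$ and $r^*=0$.
2. Take $g=(x_1-\sqrt2x_2)^2$ on $\mathbf Z^2$. Then $\gamma=0$, and $r^*=0$ by (2.2).

Both programs meet the hypotheses of [3, Theorem 3.8]. They show that neither convexity nor rationality can be dropped from our main theorem.

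## 3. General properties of convex polynomials

In this section and the next, $g$ is a convex polynomial of degree $D$ with integer coefficients. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $A$ and $g$ unless we say otherwise. Put
$$\ell(x)=\nabla g(0)^Tx,\qquad h=g-g(0)-\ell,\qquad H=\nabla^2g(0).$$
Then $h$ is convex and nonnegative, and $\ell$ and $H$ have integer coefficients.

Suppose that $p(t)=\sum_{j=2}^Da_jt^j$ is convex. Then $\max_{[0,1]}|p|=p(1)$, and equivalence of norms on polynomials of degree at most $D$ gives
$$\sum_j|a_j|\le Cp(1),\qquad p(t)\le C\max\{t^2,|t|^D\}\,p(1).\tag{3.1}$$
Applying this to $h$ along lines through the origin, and using convexity, we obtain
$$h(x\pm x')\le C\big(h(x)+h(x')\big).\tag{3.2}$$

**Lemma 3.1.** *There are a decomposition $\mathbf R^n=E_0\oplus E_1\oplus\dots\oplus E_s$ into rational subspaces and even integers $k_1>\dots>k_s\ge2$ with the following properties. Let $\pi_i$ be the projection onto $E_i$, let $|x|_i$ be the $l_1$ norm of $\pi_ix$ in a fixed rational basis of $E_i$, and put $N(x)=\sum_{i\ge1}|x|_i^{k_i}$.*

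1. *The function $h$ is invariant under translation by $E_0$, and $cN-1\le h\le C(1+N)$.*
2. *If $i\ge1$ is the first positive index with $\pi_iu\ne0$, then $t\mapsto h(tu)$ has degree $k_i$. In particular, if $D>2$, then $k_1=D$ and $k=\min\{k_i\mid k_i\ge4\}$.*
3. *Let $W$ be the sum of $E_0$ and the space $E_i$ with $k_i=2$, if there is one. Then $\nabla^2g(x)u=Hu$ for all $x\in\mathbf R^n$ and $u\in W$.*

*Proof.* If a nonnegative convex polynomial $q$ vanishes on $\mathbf Ru$, then $0\le q(x+tu)\le q(2x)/2$ for all $t$. Hence $q$ is invariant along $u$.

Start with $V_1=\mathbf R^n$. Given a rational subspace $V_i$ on which $h\not\equiv0$, let $k_i$ be the degree of $h|_{V_i}$ and $q_i$ its leading form. As the limit of $t^{-k_i}h(tx)$, the form $q_i$ is convex and nonnegative. So $k_i$ is even, and the zero set $V_{i+1}$ of $q_i$ is a subspace. By the first paragraph, $V_{i+1}=\{u\in V_i\mid\partial_uq_i\equiv0\}$, which is rational. The degree of $h$ on $V_{i+1}$ is less than $k_i$.

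The process ends with a subspace $E_0=V_{s+1}$ on which $h$ vanishes and along which it is therefore invariant. Let $E_i$ be a rational complement of $V_{i+1}$ in $V_i$. Part 2 follows from the construction.

We have $h(\pi_ix)\le C(1+|x|_i^{k_i})$, so (3.2) gives the upper bound in part 1. For the lower bound, put $x^{(i)}=x-\pi_1x-\dots-\pi_{i-1}x\in V_i$. By (3.1),
$$c|x|_i^{k_i}\le q_i(x^{(i)})\le Ch(x^{(i)}).$$
By (3.2), it follows that $h(x^{(i+1)})\le C(1+h(x^{(i)}))$. Induction gives $N(x)\le C(1+h(x))$.

Finally, let $u\in W$. Then $h(tu)=t^2h(u)$, and (3.2) shows that
$$h(x+tu)=h(x)+tp(x)+t^2q(x)$$
for polynomials $p$ and $q$ with $0\le q\le Ch(u)$. Thus $q$ is constant, and $h+tp$ is convex for every real $t$. Letting $t\to\pm\infty$ shows that $p=\partial_uh$ is affine. This proves part 3. ∎

For $T\ge1$ define
$$\|d\|_T=\sum_{i\ge1}T^{-1/k_i}|d|_i,\qquad \Delta_z(d)=g(z+d)+g(z-d)-2g(z).$$
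Note that $\|d\|_T\le CT^{-1/D}\|d\|$.

**Lemma 3.2.** *Let $D>2$ and $K\ge1$. There are constants, depending also on $K$, such that whenever $T\ge1$, $N(z)\le KT$, and $\|d\|_T\le K$,*
$$|\nabla h(z)^Td|\le CT\|d\|_T,\qquad cT\|d\|_T^D\le\Delta_z(d)\le CT\|d\|_T^2.$$

*Proof.* We may assume that $z$ and $d\ne0$ lie in $E=E_1\oplus\dots\oplus E_s$, which we equip with the norm $\sum_{i\ge1}|\cdot|_i$. Put $\delta_T=\sum_{i\ge1}T^{1/k_i}\pi_i$ and $h_T=T^{-1}h\circ\delta_T$. By Lemma 3.1,
$$cN-1\le h_T\le C(1+N),$$
with constants independent of $T$. So the coefficients of the polynomials $h_T$ are uniformly bounded. The points $\hat z=\delta_T^{-1}z$ and $\hat d=\delta_T^{-1}d$ are bounded, and $\hat d$ has norm $\|d\|_T$. The two upper estimates follow.

There is also a constant $t_0\ge K$ such that $h_T(\hat z+\xi)\ge h_T(\hat z)+1$ whenever $\xi\in E$ has norm $t_0$. The convex polynomial $p(t)=T^{-1}\Delta_z(td)$ therefore satisfies $p(t_0/\|d\|_T)\ge2$. By (3.1), $2\le C(t_0/\|d\|_T)^Dp(1)$, which is the lower estimate. ∎

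## 4. Short improving steps and the main theorem

Write $H$ as a positive combination of matrices $\omega\omega^T$ with $\omega$ rational. Let $M$ be the matrix whose rows are the rows of $A$, these vectors $\omega^T$, and the coordinate functionals of the bases in Lemma 3.1. Then $\|d\|_M=\|Md\|$ is a norm.

Write $w\sqsubseteq d$ if each entry of $Mw$ lies between zero and the corresponding entry of $Md$. In that case $|w|_i\le|d|_i$ and $\|w\|_M+\|d-w\|_M=\|d\|_M$. If also $d=x-y$ with $x,y\in P$, then $y+w$ and $x-w$ belong to $P$.

Prescribing a weak sign for each entry of $Mu$ gives finitely many pointed rational cones. Choose integer generators for these cones, and let $U$ be the resulting finite set. By Carathéodory's theorem, every $d$ has a *conformal decomposition*
$$d=\sum_j\lambda_ju_j,\qquad u_j\in U,\quad\lambda_j\ge0,$$
with at most $n$ terms, all from one cone. Thus $\sum_j\mu_ju_j\sqsubseteq d$ whenever $0\le\mu_j\le\lambda_j$.

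Put $B=1+\|b\|$.

**Lemma 4.1.** *There is a point $x^0\in F$ with $\|x^0\|\le CB$. Moreover, $\ell(u)\ge0$ for all $u\in E_0$ with $Au\ge0$, and $g\ge cN-CB$ on $P$.*

*Proof.* A minimal face of $P$ contains a point $\bar x$ with $\|\bar x\|\le CB$. Take any $x\in F$, decompose $x-\bar x$ conformally, and put $x^0=x-\sum_j\lfloor\lambda_j\rfloor u_j$. This point is feasible and lies within distance $C$ of $\bar x$.

The cone $\{u\in E_0\mid Au\ge0\}$ is generated by integer vectors. If $\ell$ were negative on one of them, we would have $v=-\infty$. By Farkas' lemma, $\ell(x)=\mu^TAx+\nu^Tx$ for some $\mu\ge0$ and $\nu\perp E_0$, which do not depend on $b$. Hence $\ell(x)\ge-CB-C\sum_{i\ge1}|x|_i$ on $P$. Since every $k_i\ge2$, Lemma 3.1 completes the proof. ∎

The attainment statement in the next lemma is classical [2].

**Lemma 4.2.** *The value $v$ is attained, and $\gamma>0$. For a pure program, $\gamma\ge1$. If $D\le2$ and $b$ is integral, then $\gamma\ge c$.*

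*Proof.* Fix $b$. In the first two paragraphs, bounds may depend on $b$. Let $y\in F$ satisfy $g(y)\le v+1$, and decompose $y-x^0$ conformally. By Lemma 4.1, $N(y)$ is bounded, so $\lambda_j$ is bounded when $u_j\notin E_0$. It is also bounded when some entry of $Au_j$ is negative, because $A(y-x^0)\ge b-Ax^0$. The remaining $u_j$ lie in $E_0$ and have $\ell(u_j)\ge0$. Since $g(y)\le v+1$, those with $\ell(u_j)>0$ have bounded coefficients as well.

Let $u$ be the sum of $\lfloor\lambda_j\rfloor u_j$ over the terms with $u_j\in E_0$, $Au_j\ge0$, and $\ell(u_j)=0$. Then $y'=y-u$ lies in a fixed bounded subset of $F$, and $g(y')=g(y)$. This proves attainment. Translation by $u$ preserves $g$ and maps the fiber of $y'$ into that of $y$. So $y\in\mathcal L$ implies $y'\in\mathcal L$. Only finitely many fibers contain such points $y'$, and hence $\gamma>0$.

In a pure program $g$ is integer valued on $F$, so $\gamma\ge1$.

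Now let $D\le2$ and let $b$ be integral. Let $\bar y\in\mathcal L$ have active rows $J$, and let $\mathcal R$ index the continuous variables. For some multiplier $\mu$, the point $\bar y$ solves
$$A_Jy=b_J,\qquad y_{\mathcal I}=\bar y_{\mathcal I},\qquad \big(\nabla g(y)-A_J^T\mu\big)_{\mathcal R}=0.$$
If $(y,\mu)$ and $(y',\mu')$ solve this linear system, both gradients are orthogonal to $y'-y$, so $g(y)=g(y')$. The system has integer data, and its matrix comes from a finite list independent of $b$. By Cramer's rule it has a solution with bounded denominators. Thus the values in $g(\mathcal L)$ have bounded denominators, and $\gamma\ge c$. ∎

The following exchange property is the central step. Two distant points can be moved toward each other by an integer vector, either along a direction in which $g$ is affine or with a definite saving in total cost.

**Lemma 4.3.** *There is a constant $C_1$ with the following property. If $d=x-y$ satisfies $\|d\|_M>C_1(1+N(y))^{\theta/D}$, then there is an integer vector $w\sqsubseteq d$, different from $0$ and $d$, such that $w\in E_0$ or*
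$$g(y+w)+g(x-w)\le g(x)+g(y)-1.\tag{4.1}$$
*For $D\le2$ the exponent $\theta/D$ is read as zero.*

*Proof.* We assume that no such $w$ exists and bound $d$. Decompose $d$ conformally.

Suppose that a term $\lambda u$ has $u\in W$ and $\lambda\ge2$. If $u\in E_0$, then $w=u$ qualifies. Otherwise $u^THu=2h(u)$ is a positive integer. Conformality in the rows $\omega^T$ gives $u^TH(d-\lambda u)\ge0$. By part 3 of Lemma 3.1,
$$g(y+u)+g(x-u)-g(x)-g(y)=-u^TH(d-u)\le-(\lambda-1)u^THu\le-1,$$
so again $w=u$ qualifies. Hence every term in $W$ has coefficient less than two.

Every other $u_j$ has $|u_j|_i\ge c$ for some $i$ with $k_i\ge4$, and $\lambda_j|u_j|_i\le|d|_i$. Therefore
$$\|d\|_M\le C\Big(1+\sum_{k_i\ge4}|d|_i\Big).\tag{4.2}$$
This finishes the proof when $D\le2$.

Let $D>2$, and put
$$w=\sum_j\lfloor\lambda_j/2\rfloor u_j,\qquad e=d/2-w,\qquad z=(x+y)/2,\qquad T=1+N(x)+N(y).$$
Then $\|e\|\le C$. If $w=0$, then $d$ is bounded and we are done. Otherwise $w$ differs from $0$ and $d$, so (4.1) fails. Since $y+w=z-e$ and $x-w=z+e$, this means that
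$$\Delta_z(d/2)<\Delta_z(e)+1.$$
We have $N(z)\le T$ and $\|d\|_T\le2n$. Lemma 3.2 gives $T\|d\|_T^D\le CT^{1-2/D}$, that is,
$$\|d\|_T\le CT^{-2/D^2}.\tag{4.3}$$

It follows that $N(d)\le CT\|d\|_T^2\le CT^{1-4/D^2}$. As $N(x)\le C(N(y)+N(d))$, we obtain
$$T\le C(1+N(y))+CT^{1-4/D^2},$$
and so $T\le C(1+N(y))$. Finally, (4.2) and (4.3) give $\|d\|_M\le CT^{1/k-2/D^2}=CT^{\theta/D}$. ∎

**Proposition 4.4.** *For every $y\in F$ there is $x\in F$ with*
$$\|x-y\|\le CB^\theta,\qquad g(x)\le\max\{v,\ g(y)-1\}.$$

*Proof.* Put $\alpha=\max\{v,g(y)-1\}$. Among the points of $F$ with $g\le\alpha$, choose $x$ nearest to $y$ in $\|\cdot\|_M$. We claim that
$$\|x-y\|_M\le C_1(1+N(y))^{\theta/D}.\tag{4.4}$$
If not, take $w$ from Lemma 4.3. Both $y+w$ and $x-w$ are feasible and strictly nearer to $y$ than $x$ is, so both have value greater than $\alpha$. This rules out (4.1), whose right side is at most $2\alpha$. Hence $w\in E_0$. Then $g(x-w)>g(x)$ shows that the integer $\ell(w)$ is negative. So $g(y+w)\le g(y)-1\le\alpha$, a contradiction.

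Inequality (4.4) proves the proposition when $D\le2$, and also when $N(y)\le KB^D$ for a constant $K$. It remains to treat $D>2$ and $T:=N(y)>KB^D$. We will find an improving step in $U$ once $K$ is large. The constants below do not depend on $K$.

By Lemma 4.1, for large $K$ we have $g(y)-g(x^0)\ge cT$ and $\|x^0-y\|_T\le C$. Convexity gives $\nabla g(y)^T(x^0-y)\le-cT$. Some term $\lambda u$ in a conformal decomposition of $x^0-y$ therefore satisfies
$$\lambda\nabla g(y)^Tu\le-cT,\qquad\lambda\|u\|_T\le C.$$
Lemma 3.2 gives $|\nabla g(y)^Tu|\le CT^{1-1/D}$, so $\lambda\ge cT^{1/D}\ge cK^{1/D}$. For large $K$ we conclude that $y+u\in F$ and
$$g(y+u)-g(y)\le\nabla g(y)^Tu+\Delta_y(u)\le-\frac{cT}\lambda+\frac{CT}{\lambda^2}\le-\frac{cT}{2\lambda}.$$
If $u\in E_0$, the left side is the integer $\ell(u)$, so it is at most $-1$. Otherwise $\|u\|_T\ge cT^{-1/2}$, and hence $\lambda\le CT^{1/2}$. The left side is then at most $-cT^{1/2}$, which is at most $-1$ for large $K$. ∎

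We can now prove the main result.

**Theorem 4.5.** *Let $A$ be an integer matrix, let $g$ be a convex polynomial with integer coefficients, and define $\theta$ by (1.3). There are constants $c,C>0$, depending only on $A$ and $g$, with the following property. Let $b$ be any real vector for which (1.1) is feasible with finite value, let $\rho$ satisfy the Assumption, and put*
$$R=C(1+\|b\|)^\theta.$$

1. *If $0<r\le1/\overline\rho(R)$, then every local minimum $y$ of $\varphi_r$ is feasible, lies within distance $R$ of an optimal solution, and satisfies $g(y)-v<r\overline\rho(R)$.*

2. *The gap $\gamma$ is positive, and*
$$\frac{\min\{1,\gamma\}}{\overline\rho(R)}\le r^*\le\frac\gamma{\underline\rho(1)}.$$
*In particular, for all $r>0$ below the left side, the local minima of $\varphi_r$ are exactly the optimal solutions.*

3. *For a pure program, $r^*\ge1/\overline\rho(R)$. For a mixed program with $D\le2$ and $b$ integral, $r^*\ge c/\overline\rho(C)$, independently of $b$.*

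*Proof.* Let $r\le1/\overline\rho(R)$, and let $y$ be a local minimum of $\varphi_r$. By Lemma 2.1, $y\in\mathcal L$. Take $x$ from Proposition 4.4. By (2.1), or trivially if $x=y$,
$$g(y)-g(x)<r\overline\rho(R)\le1.$$
Thus $g(x)>g(y)-1$, which forces $g(x)=v$. This proves part 1.

If also $r\overline\rho(R)\le\gamma$, then $g(y)-v<\gamma$, so $y$ is optimal. Part 2 now follows from Lemma 4.2 and (2.2). Part 3 follows from the estimates for $\gamma$ in Lemma 4.2. ∎

The same exchange property controls the distance from the continuous optimum, which is where the feasibility pump starts.

**Corollary 4.6.** *With $A$, $g$, and $b$ as in Theorem 4.5, every minimizer $y$ of $g$ over $P$ lies within distance $C(1+\|b\|)^\theta$ of an optimal solution of (1.1).*

*Proof.* Since $g(y)\le g(x^0)$, Lemma 4.1 gives $N(y)\le CB^D$. Let $x$ be an optimal solution nearest to $y$ in $\|\cdot\|_M$. If (4.4) failed, either alternative of Lemma 4.3 would give $g(y+w)+g(x-w)\le g(x)+g(y)$. As $g(y+w)\ge g(y)$, the point $x-w$ would be a nearer optimal solution. ∎

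## 5. Optimality of the exponent

Fix an even $k\ge4$ and a multiple $D=km$. Constants in this section depend only on $k$ and $m$, and $y$ and $s$ denote scalar variables.

The construction has two stages. First, switching one binary variable displaces the optimal value of $y$ by about $\|b\|^{1-2/D}$. Second, a variable of degree $k$ follows $y$ and magnifies this displacement by about $\|b\|^{m-1}$. The second stage is needed only when $m\ge2$, and we build it first.

Let $m\ge2$, $x\in\mathbf R^2$, and $w=(y,s)$, and let $|\cdot|$ be the Euclidean norm. Put
$$\xi=(ys^{m-1},s^m),\qquad e=x-\xi.$$
Let $j$ be the even member of $\{m-1,m\}$, and let $*\in\{1,2\}$ be the index for which $\xi_*=y^{m-j}s^j$. Define
$$\Pi=\sum_{i=1}^2\big(x_i^k-\xi_i^k-k\xi_i^{k-1}e_i\big),$$
$$J(x,y,s)=\Pi+K|w|^{D-2m}|e|^2-\beta e_*y^{D-m}+K'(y^D+s^D).$$
This polynomial has degree at most $D$ and is unchanged when $x_1$ and $y$ both change sign. At $x=\xi$ it equals $K'(y^D+s^D)$.

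**Lemma 5.1.** *There are positive integers $K,\beta,K'$ for which $J$ is convex and*
$$J\ge K's^D+\tfrac12|w|^{D-2m}|e|^2.\tag{5.1}$$

*Proof.* We have $\Pi\ge0$ and
$$\beta|e||y|^{D-m}\le\tfrac12|w|^{D-2m}|e|^2+\tfrac12\beta^2y^D.$$
So (5.1) holds whenever $K\ge1$ and $K'\ge\beta^2$.

Since $J(t^mx,tw)=t^DJ(x,w)$, it suffices by scaling and continuity to check the Hessian at points with $|w|=1$. Dots denote derivatives along an arbitrary line through such a point. Introduce the nonnegative quantities
$$S=|\dot e|^2+|e|^2|\dot w|^2,\qquad Z=\sum_ie_i^2\dot e_i^2,\qquad Y=s^{j-2}\dot s^2,\qquad X=y^{D-2}\dot y^2+s^{D-2}\dot s^2.$$
We have $|\xi|\le C$ and $|\dot\xi|\le C|\dot w|$. Each term of $\ddot\xi$ contains $\dot s$ and a power of $s$ with exponent at least $\max\{m-3,0\}\ge j/2-1$. Hence $|\ddot\xi|\le C|\dot w|\sqrt Y$ and $|e||\ddot\xi|\le C\sqrt{SY}$. We estimate the four summands of $J$ in turn.

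*First summand.* Suppress the index $i$. The second derivative of each term of $\Pi$ is $k(k-1)$ times
$$\kappa\dot x^2+(k-2)\xi^{k-3}e(\dot e^2+2\dot e\dot\xi)+\xi^{k-2}\dot e^2-\xi^{k-2}e\ddot\xi,$$
where $\kappa=x^{k-2}-\xi^{k-2}-(k-2)\xi^{k-3}e\ge0$. When $|e|$ exceeds a constant, $\kappa\ge e^2/2$. Since $\dot x^2\ge\dot e^2/2-\dot\xi^2$, this gives $\kappa\dot x^2\ge e^2\dot e^2/4-CS$. The same inequality is immediate for bounded $e$. The term of order $|e|\dot e^2$ is at most $e^2\dot e^2/8+CS$ in absolute value. Therefore
$$\ddot\Pi\ge Z-C_0(S+Y)\tag{5.2}$$
for a constant $C_0$.

*Second summand.* Put $\Lambda=|w|^{D-2m}$. Then $\ddot\Lambda\ge2|\dot w|^2$ and $\dot\Lambda=(D-2m)(y\dot y+s\dot s)$. Using $|y|\le\varepsilon+C_\varepsilon|y|^{D/2-1}$ and the same inequality for $s$, we get $|\dot\Lambda|\le|\dot w|/4+C\sqrt X$. Hence
$$\big(\Lambda|e|^2\big)^{\cdot\cdot}=\ddot\Lambda|e|^2+4\dot\Lambda\,e^T\dot e+2|\dot e|^2-2e^T\ddot\xi\ \ge\ S-C\sqrt{XZ}-CY.\tag{5.3}$$

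*Third summand.* We have
$$\big(-e_*y^{D-m}\big)^{\cdot\cdot}=\ddot\xi_*y^{D-m}-2\dot e_*\big(y^{D-m}\big)^{\cdot}-e_*\big(y^{D-m}\big)^{\cdot\cdot}.$$
Because $D-m-2\ge D/2-1$, the last two terms are bounded in absolute value by $C\sqrt{XS}$. The first term equals $j(j-1)y^{D-j}Y$ plus a term bounded in absolute value by $C\sqrt{XY}$. The exponent $D-j$ is even. Separating the cases $|y|\ge1/2$ and $|s|\ge1/2$ gives $y^{D-j}Y\ge2^{-D}Y-X$. Thus
$$\big(-e_*y^{D-m}\big)^{\cdot\cdot}\ge cY-CX-C\sqrt{XS}.\tag{5.4}$$

*Fourth summand.* The second derivative of $y^D+s^D$ is at least $X$.

Choose $K\ge C_0+1$. Adding these estimates yields
$$\ddot J\ge Z+S-CK\sqrt{XZ}-C\beta\sqrt{XS}+(c\beta-CK)Y+(K'-C\beta)X.$$
Choose $\beta$ so that the coefficient of $Y$ is nonnegative. The whole expression is then nonnegative for large $K'$. ∎

**Theorem 5.2.** *Let $k\ge4$ be even, let $k$ divide $D$, and put $\theta=D/k-2/D$. There are an integer matrix $A$ and a convex polynomial $g$ with integer coefficients, in at most six variables and with parameters $D$ and $k$ in (1.3), that have the following property. Along a sequence of integral right-hand sides with $\|b\|\to\infty$, the pure program (1.1) is feasible, has bounded level sets, and satisfies*
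$$r^*\le\frac1{\underline\rho(c\|b\|^\theta)}$$
*for every ICRF. In particular, if $\rho$ is the $p$th power of a norm, with $p>0$, then $r^*$ has exact order $\|b\|^{-p\theta}$ along this sequence.*

*Proof.* Let
$$\Phi(s,t,y)=\operatorname{tr}\begin{pmatrix}s&t\\t&y\end{pmatrix}^D.$$
This is the $D$th power of a Schatten norm, so it is convex and positive away from the origin. Expanding the trace over closed walks gives
$$\Phi=s^D+y^D+\sum c_{il}\,s^iy^lt^{D-i-l}.$$
Here $i+l\le D-2$ is even, the $c_{il}$ are nonnegative integers, and $c_{D-3,1}=D$.

With $\zeta=2z-1$, define
$$g=\Phi(s,t+\zeta,y)+\Phi(s,t-\zeta,-y)+J(x,y,s)+z.$$
If $m=1$, omit $J$ and $x$. This polynomial is convex. It has degree $D$ along every direction with $(s,t,z,y)\ne0$, and degree $k$ along the remaining directions.

For a large integer $\tau$, put $a=\tau^{D/2}$ and impose the constraints
$$s=a,\qquad t=\tau,\qquad0\le z\le1.$$
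The matrix is fixed, $\|b\|$ has order $a$, and the level sets are bounded by (5.1). Put $\lambda=a/\tau$, so that $\lambda^D=a^{D-2}$.

Write
$$G(y)=\Phi(a,\tau+1,y)+\Phi(a,\tau-1,-y)=\sum_l\alpha_ly^l.$$
The expansion of $\Phi$ shows that $4\tau a^{D-3}\le\alpha_1\le C\tau a^{D-3}$, that $|\alpha_l|\le Ca^{D-2-l}\tau^2$ for $2\le l\le D-2$, and that $\alpha_{D-1}=0$ and $\alpha_D=2$. Consequently
$$4\lambda^D\le\alpha_1\lambda\le C\lambda^D,\qquad|\alpha_l|\lambda^l\le C\lambda^D\quad(l\ge2).\tag{5.5}$$

Put $\Psi(x,y)=G(y)+J(x,y,a)-G(0)-K'a^D$, with $\Psi=G(y)-G(0)$ when $m=1$. At $z=1$, the objective is $\Psi+1$ plus a constant. At $z=0$, it is $\Psi$ with the signs of $x_1$ and $y$ reversed, plus the same constant.

We locate the integer minimizers of $\Psi$. At $y=-\eta\lambda$ and $x=\xi$, with $0\le\eta\le1$, (5.5) gives
$$\Psi\le(-4\eta+C\eta^2)\lambda^D.$$
Choose $y$ integral with $\eta\in[\varepsilon,2\varepsilon]$, where $\varepsilon$ is a small constant. Then $x=\xi$ is integral too, so the integer minimum is at most $-c\lambda^D$. By convexity of $G$ and (5.1), every integer minimizer satisfies
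$$\alpha_1y+\tfrac12a^{D-2m}|e|^2\le-c\lambda^D,$$
with the second term absent if $m=1$. Hence $y\le-c\lambda$. When $m\ge2$, we also obtain
$$\frac{|e|^2}{\xi_1^2}\le\frac{2\alpha_1}{|y|a^{D-2}}\le C\Big(\frac\lambda a\Big)^{D-2}\longrightarrow0.$$
For large $\tau$ it follows that
$$x_1\le-c\lambda a^{m-1}=-ca^\theta.$$
For $m=1$ the same bound holds with $y$ in place of $x_1$.

Now take a best feasible point with $z=1$. Its value is $v+1$. Since $g$ is integer valued, every better point is optimal and has $z=0$. By symmetry, every such point has $x_1\ge ca^\theta$, or $y\ge ca^\theta$ when $m=1$. The chosen point therefore has $\sigma\le1/\underline\rho(ca^\theta)$. The last assertion follows by comparison with Theorem 4.5. ∎

**Remark 5.3.** The exponent in Corollary 4.6 is also optimal when $k$ divides $D$. Delete the term $z$ from $g$. Averaging a continuous minimizer with its mirror image gives one with $x_1=y=0$. Every optimal integer solution is at distance at least $ca^\theta$ from it.

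## 6. Nonpolynomial objectives

Theorem 4.5 places no upper limit on the growth of $\rho$. For larger classes of objectives a limit is necessary, even when the level sets are bounded.

**Theorem 6.1.** *Let $n\ge2$, and let $\rho(x)=\psi(\|x\|_*)$ be an ICRF, where $\|\cdot\|_*$ is a norm. Consider programs for which $g$ has bounded level sets on $P$.*

1. *We have $r^*>0$ for every such pure program with continuous $g$ if and only if $\psi$ is bounded.*
2. *We have $r^*>0$ for every such pure or mixed program with convex $g$ if and only if $\psi(t)=O(t)$ as $t\to\infty$.*

*Proof.* In both classes $v$ is attained at some $x^*$. Also $\gamma>0$, because only finitely many fibers meet $\{g\le v+1\}$. If $\psi$ is bounded, then $r^*\ge\gamma/\sup\psi>0$.

Suppose that $g$ is convex and $\psi(t)=O(t)$. Choose $R$ such that $g(y)\ge v+1$ for all $y\in P$ with $\|y-x^*\|\ge R$. By convexity, these points satisfy $g(y)-v\ge\|y-x^*\|/R$. Together with $\gamma>0$, this gives a constant $c>0$ such that
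$$g(y)-v\ge c(1+\|y-x^*\|)$$
for every nonoptimal $y\in\mathcal L$. Since $\rho(d)\le C(1+\|d\|)$, we get $r^*>0$.

For the converses, we fix all but one or two variables at zero. Suppose first that $\psi$ is unbounded. Choose integers $0=t_0<t_1<\cdots$ with $\underline\rho(t_{j+1}-t_j)\ge j^2$. On $\mathbf R_+$, let $g$ be the piecewise linear function that equals $j$ at the integers of $[t_j,t_{j+1})$. Then $\sigma(t_{j+1}-1)\le1/j$ for $j\ge1$, so $r^*=0$.

Now suppose that $\limsup\psi(t)/t=\infty$. We construct a convex function $g=\|x\|+\sum_jg_j$ on $\mathbf R^2$, starting from $R_1=1$. Given $R_j$ and $g_1,\dots,g_{j-1}$, let $M_j$ be a Lipschitz constant of $\|x\|+\sum_{i<j}g_i$. Choose a positive integer $L_j$ such that
$$\underline\rho(L_j)\ge j\Lambda_j,\qquad\text{where }\Lambda_j=6M_jR_jL_j.$$
Put $y^j=(4R_jL_j,2R_j)$ and $R_{j+1}=6R_jL_j$. With $d=y^j-x$, define
$$g_j(x)=\Lambda_j\max\{0,\ L_jd_2-d_1,\ d_1-5L_jd_2\}.$$

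The function $g_j$ vanishes at $y^j$ and on $[-R_j,R_j]^2$. So the sum is locally finite, and $g$ is convex and coercive with minimum value $g(0)=0$. Moreover, $g_i(y^j)=0$ for $i\ge j$, whence $0<g(y^j)\le\Lambda_j$.

If $x\in\mathbf Z^2$ and $g(x)<g(y^j)$, then the integer $g_j(x)/\Lambda_j$ must be zero. Thus $L_jd_2\le d_1\le5L_jd_2$ with $d\ne0$, which forces $d_2\ge1$ and $d_1\ge L_j$. Therefore $\sigma(y^j)\le\Lambda_j/\underline\rho(L_j)\le1/j$, and $r^*=0$. ∎

For convex objectives with bounded level sets, then, the $l_1$ penalty of the feasibility pump always has a positive threshold. The quadratic penalty can have threshold zero, already on $\mathbf Z^2$.

## 7. Further directions

We have not determined the best exponent when $k$ does not divide $D$. Theorem 4.5 applies in that case, but the construction of section 5 does not. For mixed programs of degree at least four, we have proved that $\gamma$ is positive without estimating it in terms of $b$. Explicit bounds on the constants in terms of the encoding length of $A$ and $g$ would also be useful.

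Finally, evaluating $\varphi_r$ requires the solution of a MIP, whereas the feasibility pump evaluates a relaxation and then rounds. Our results concern $\varphi_r$ itself and do not imply convergence of the pump. They suggest asking how many cuts of the kind proposed in [3] are needed before the relaxation detects the short improving steps of Proposition 4.4.

## References

[1] T. Achterberg and T. Berthold, *Improving the feasibility pump*, Discrete Optim., 4 (2007), pp. 77–86.

[2] B. Bank and R. Mandel, *Parametric Integer Optimization*, Akademie-Verlag, Berlin, 1988.

[3] N. L. Boland, A. C. Eberhard, F. Engineer, and A. Tsoukalas, *A new approach to the feasibility pump in mixed integer programming*, SIAM J. Optim., 22 (2012), pp. 831–861.

[4] J. Bruna, A. Nagel, and S. Wainger, *Convex hypersurfaces and Fourier transforms*, Ann. of Math., 127 (1988), pp. 333–365.

[5] J. Christiansen, B. Dandurand, A. Eberhard, and F. Oliveira, *A study of progressive hedging for stochastic integer programming*, Comput. Optim. Appl., 86 (2023), pp. 989–1034.

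[6] W. Cook, A. M. H. Gerards, A. Schrijver, and É. Tardos, *Sensitivity theorems in integer linear programming*, Math. Program., 34 (1986), pp. 251–264.

[7] A. Daniilidis and C. Lemaréchal, *On a primal-proximal heuristic in discrete optimization*, Math. Program., 104 (2005), pp. 105–128.

[8] F. Fabiani, B. Franci, S. Sagratella, M. Schmidt, and M. Staudigl, *Proximal-like algorithms for equilibrium seeking in mixed-integer Nash equilibrium problems*, arXiv:2203.15410, 2022.

[9] M. Fischetti, F. Glover, and A. Lodi, *The feasibility pump*, Math. Program., 104 (2005), pp. 91–104.

[10] B. Geißler, A. Morsi, L. Schewe, and M. Schmidt, *Penalty alternating direction methods for mixed-integer optimization: A new view on feasibility pumps*, SIAM J. Optim., 27 (2017), pp. 1611–1636.

[11] J. E. Graver, *On the foundations of linear and integer linear programming I*, Math. Program., 9 (1975), pp. 207–226.

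[12] R. Hemmecke, *Test sets for integer programs with Z-convex objective*, arXiv:math/0309154, 2003.

[13] D. S. Hochbaum and J. G. Shanthikumar, *Convex separable optimization is not much harder than linear optimization*, J. ACM, 37 (1990), pp. 843–862.

[14] P. D. Khanh, V. V. H. Khoa, B. S. Mordukhovich, and V. T. Phat, *Local minimizers of nonconvex functions in Banach spaces via Moreau envelopes*, arXiv:2311.18586, 2023.

[15] B. Kocuk and D. A. Morán Ramírez, *On the integrality gap of convex mixed-integer programs*, arXiv:2501.00638, 2025.

[16] J. Lee, S. Onn, L. Romanchuk, and R. Weismantel, *The quadratic Graver cone, quadratic integer minimization, and extensions*, arXiv:1006.0773, 2010.

[17] S. Moriguchi, K. Murota, A. Tamura, and F. Tardella, *Discrete midpoint convexity*, Math. Oper. Res., 45 (2020), pp. 99–128.

[18] K. Murota, H. Saito, and R. Weismantel, *Optimality criterion for a class of nonlinear integer programs*, Oper. Res. Lett., 32 (2004), pp. 468–472.

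[19] H. Schulz, *Convex hypersurfaces of finite type and the asymptotics of their Fourier transforms*, Indiana Univ. Math. J., 40 (1991), pp. 1267–1275.

[20] L. Slot, D. Steurer, and M. Wiedmer, *Hesse's redemption: Efficient convex polynomial programming*, arXiv:2511.03440, 2025.
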